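\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Swap}{Swap}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\syn}{syn}
\DeclareMathOperator{\Rep}{Rep}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Learn}{\textnormal{\textsc{Lr}}}
\newcommand{\Vault}{\textnormal{\textsc{Vault}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
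\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\title{How Many Retained Records Break Unlearning Quality?\\ Thresholds for the Unlearning Sample Inference Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unlearning sample inference game of Tu, Hu and Ma scores an unlearning algorithm by how well an adversary can tell the forget set from a test set. The adversary is never told which records were retained, whereas a real attacker often knows some of them. We determine how much of this knowledge a good score can withstand. Suppose that $r$ records are retained, $k\le r$ are deleted, and an attacker knows $t\le r/4$ random retained records but not the rest of the dataset.

For i.i.d.\ data, vanishing advantage for unbounded adversaries implies vanishing advantage for the attacker when $t=O(r/\sqrt{k})$. This threshold is tight. For large $\beta=t^2k/r^2$, an explicit algorithm has advantage $e^{-\Omega(\beta)}$ on every dataset of distinct records, yet reveals $\Omega(\beta)$ bits of the forget set to the attacker. Both orders are optimal for long, uniformly random records.

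For efficient adversaries, as in the original definition, negligible advantage protects efficiently samplable i.i.d.\ data from efficient attackers with $t=O((r/k)\log r)$. If learning parity with noise in dimension $d$ has circuit hardness $2^{\Omega(d/\log d)}$, this is nearly tight: there is an algorithm with negligible advantage for which any $t=\omega((r/k)\log r\log\log r)$ retained records reveal the \emph{entire} forget set. Both examples also pass the SWAP test against the corresponding adversaries, provided these are chosen before the split.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Machine unlearning} asks a model provider to remove the influence of selected training records from a model~\cite{CY}. Most practical methods come without a proof that they do so, and they are evaluated by attacking them. Tu, Hu and Ma~\cite{THM} gave this practice a cryptographic form. Their \emph{unlearning sample inference game} splits a dataset at random into a retain set, a forget set and a test set. An adversary who sees the unlearned model tries to tell the last two apart, and \emph{Unlearning Quality} is one minus the best advantage of an efficient adversary. They prove that retraining has quality one and that certified removal~\cite{Guo} with small parameters implies high quality.

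These theorems say that good algorithms receive good scores. A person whose data was deleted needs to know what a good score protects against. One feature of the game makes this question delicate. The adversary may know the whole dataset and may learn the whole challenge set, but it is not told the split. After removing the challenge set, it holds the $r$ retained records mixed with $k$ others, and it is not told that any particular one was retained. A real attacker typically has the opposite kind of knowledge. It does not have the dataset, but it is certain about a few retained records, perhaps because they are public or because it contributed them.

In this work, we find how many such records it takes to void the guarantee of the game. Let $k\le r$, and let the attacker know $t\le r/4$ random retained records. A random guess at $t$ retained records is right with probability $e^{-\Theta(tk/r)}$, which suggests a threshold near $r/k$. Under a standard hardness assumption, this is correct up to logarithms for efficient adversaries. For unbounded adversaries the threshold is $r/\sqrt{k}$. Our contributions are as follows, with $\beta=t^2k/r^2$.
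\begin{itemize}[leftmargin=*]
\item \textbf{Guarantees.} For i.i.d.\ data, if the best unbounded adversary has average advantage $\eta$, then the attacker has advantage at most $2\eta+e^{2\beta}\sqrt{2\eta}$. An efficient reduction, which needs samples from the data distribution, loses a factor $2e^{3tk/r}$ (Theorem~\ref{thm:transfer}). For long uniform records and $t,k\ge20$, the condition $\eta\le1/20$ also limits the attacker to recovering $O(\beta+1)$ bits (Theorem~\ref{thm:bits}).
\item \textbf{A matching example.} An explicit algorithm has advantage at most $2e^{-\beta/100}$ on every dataset of distinct records. Any $t$ retained records reveal $\lfloor\beta/50\rfloor$ bits of its forget set, except with probability $2e^{-\beta/40}$ (Theorem~\ref{thm:stat}). Thus the threshold $r/\sqrt k$, the exponent $\beta$ and the number of leaked bits are all optimal up to constants (Corollary~\ref{cor:tight}).
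\item \textbf{Complete reconstruction.} Assuming that learning parity with noise (LPN) is hard in dimension $\lfloor tk/2r\rfloor$, there is an algorithm with negligible advantage against efficient adversaries for which any $t$ retained records reveal every deleted record (Theorem~\ref{thm:lpn}).
\end{itemize}
In summary, when a constant fraction of the training set is deleted, as in the experiments of~\cite{THM}, the unbounded version of the metric tolerates on the order of $\sqrt r$ known records. Under subexponential LPN, the version for efficient adversaries does not tolerate even polylogarithmically many.

\section{Related work}\label{sec:related}

\subsection{Machine unlearning evaluation}
The closest work is~\cite{THM}, whose game, metric and SWAP test we study. Other relevant work falls into three groups.
\begin{itemize}[leftmargin=*]
\item \textbf{Games and audits}: Hayes et al.~\cite{Hayes} show empirically that weak attacks overstate unlearning. In the game of Brimhall et al.~\cite{Brimhall} the adversary chooses the training and forget sets. The auditor of Sarmasarkar et al.~\cite{SKK} keeps the retain set fixed and known. Our examples do not fool these two frameworks, and they give a reason to disclose the retain set as these frameworks do.
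\item \textbf{Evading an evaluator}: Park et al.~\cite{Park} defeat black-box unlearning audits by controlling the responses served to the auditor. Goldwasser et al.~\cite{GKVZ} plant undetectable backdoors that are activated by a secret key. Our examples withstand white-box adversaries that know the algorithm and the dataset, and nobody has to keep a separate key.
\item \textbf{Attacker knowledge}: It is well known that privacy which relies on an adversary's uncertainty about the data depends on its side information~\cite{BGKS}. Balle et al.~\cite{BCH} study attackers who know all training records but one, and Salem et al.~\cite{Salem} give reductions and separations among privacy games. Gao et al.~\cite{Gao} reconstruct deleted data from the models before and after deletion; our attackers see only the latter.
\end{itemize}
To our knowledge, no previous work transfers the guarantee of~\cite{THM} to an attacker who holds part of the retain set, or locates the point at which such a transfer fails.

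\subsection{Hiding a secret in a set}
Our examples are variants of the fuzzy vault of Juels and Sudan~\cite{JS}, in which genuine points are hidden among random chaff. Here the game itself supplies the chaff. Random linear codes were used for a related purpose by Fuller, Meng and Reyzin~\cite{FMR}. Comparing the holder of a subset with the holder of a superset is a wiretap problem, and our bound on leaked bits uses the telescoping identity of Csisz\'ar and K\"orner~\cite{CK}. Ishai et al.~\cite{IKLS} showed that computational wiretap coding can exceed the information-theoretic limit. Square-root laws are familiar from covert communication~\cite{BGT}. Our reduction inverts a noise operator, as in population recovery~\cite{MS}, and is analyzed by Hoeffding's decomposition~\cite{Hoeffding}.

The LPN proof uses the change of matrix behind key-dependent encryption~\cite{ACPS}, applied here to a message that depends on the noise. It also uses the search-to-decision reduction of~\cite{AIK}, which Jain et al.~\cite{JKPT} applied to noise of fixed weight.

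\section{Guarantees against informed attackers}\label{sec:guarantees}

\subsection{Preliminaries}
Records are strings in $\{0,1\}^\ell$. Throughout, $1\le k\le r$ and $1\le t\le r$, and
\[
n=r+2k,\qquad \beta=\frac{t^2k}{r^2}.
\]
The unlearning portion of~\cite{THM} is $\alpha=k/(r+k)$. In computational statements, $\ell$ is polynomial in $r$, \emph{efficient} means computable by circuits of size polynomial in $r$, and \emph{negligible} means $r^{-\omega(1)}$. Algorithms may toss coins with rational biases. Total variation distance is denoted by $\TV$.

\subsection{Unlearning sample inference game}

\paragraph{Initialization.} A dataset $\cD$ of $n$ records is split uniformly at random as $s=(\cR,\cF,\cT)$, where $|\cR|=r$ and $|\cF|=|\cT|=k$.

\paragraph{Challenger Phase.} The challenger receives $\cR$ and $\cF$ and outputs an unlearned model $m$. It may be any randomized map of $(\cR,\cF)$; this covers learning on $\cR\cup\cF$ and then unlearning $\cF$. It is fixed before the dataset is chosen and does not receive $\cT$.

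\paragraph{Adversary Phase.} The challenge set is $\cS=\cF$ if the secret bit is $b=0$, and $\cS=\cT$ if $b=1$. The adversary $\cA$ receives $(m,\cS,\cW)$, where $\cW=\cD\setminus\cS$, and outputs a bit. It may depend on $\cD$ but not on the split.

\medskip
In~\cite{THM} the adversary draws samples from $\cS$ through an oracle, according to a sensitivity distribution. Our adversary can simulate this oracle, so our examples apply to their weak and strong adversaries, whether black-box or white-box. Conversely, suppose that the records are distinct and the sensitivity distribution is uniform. Then a strong adversary learns $\cS$ in $k(\ln k+u)$ queries, except with probability $e^{-u}$. Our guarantees therefore concern the metric for strong white-box adversaries.

\begin{definition}[Advantage and SWAP Score~\cite{THM}]
For a split $s=(\cR,\cF,\cT)$, let $s'=(\cR,\cT,\cF)$ and
\[
\Adv_s(\cA)=\Pr[\cA(m,\cF,\cR\cup\cT)=1]-\Pr[\cA(m,\cT,\cR\cup\cF)=1].
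\]
The advantage and the mean outcome of the SWAP test are
\[
\Adv_{\cD}(\cA)=\bigl|\E_s\Adv_s(\cA)\bigr|,\qquad
\Swap_{\cD}(\cA)=\tfrac12\,\E_s\bigl|\Adv_s(\cA)+\Adv_{s'}(\cA)\bigr|.
\]
\end{definition}
Unlearning Quality is $1-\sup_{\cA}\Adv_{\cD}(\cA)$, with the supremum over efficient adversaries. Since $s'$ is also uniform, $\Adv_{\cD}(\cA)\le\Swap_{\cD}(\cA)$. Our guarantees assume a bound on the smaller quantity, and our examples bound the larger one.

\subsection{Informed attackers}
For the rest of this section, $\cD$ consists of $n$ independent draws from a distribution $\mu$. If records repeat, sets are read as multisets. We write
\[
\eta=\E_{\cD}\sup_{\cA}\Adv_{\cD}(\cA),
\]
where the supremum is over all adversaries, efficient or not.

\begin{definition}[Informed Attacker]
Let $\cK$ consist of $t$ members of $\cR$, chosen uniformly without replacement and independently of the challenger's coins. A \emph{$t$-informed attacker} $\cB$ receives $(m,\cS,\cK)$. It may depend on $\mu$, but it is not given $\cD$. Its advantage is
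\[
\gamma(\cB)=\bigl|\Pr[\cB(m,\cF,\cK)=1]-\Pr[\cB(m,\cT,\cK)=1]\bigr|,
\]
where the probabilities include the draw of $\cD$.
\end{definition}
We always use \emph{adversary} for the player in the game and \emph{attacker} for $\cB$.

\paragraph{Transfer of Advantage.} The adversary cannot sample $\cK$. Even so, it can estimate what the attacker would do.

\begin{theorem}[Transfer]\label{thm:transfer}
Let $t\le r/4$. For every distribution $\mu$, every challenger and every $t$-informed attacker $\cB$, the following hold.
\begin{enumerate}[(a)]
\item $\gamma(\cB)\le 2\eta+\sqrt{2\eta\,(e^{4\beta}-1)}$.
\item There is an adversary $\cA$ that runs $\cB$ once, draws at most $t+k$ samples from $\mu$, takes polynomial additional time, and satisfies
\[
\E_{\cD}\Adv_{\cD}(\cA)\ge\tfrac12e^{-3tk/r}\gamma(\cB).
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{adx:transfer}. By (a), $\eta\to0$ implies $\gamma(\cB)\to0$ whenever $t=O(r/\sqrt k)$. For (b), suppose that $\mu$ is efficiently samplable and that every efficient adversary has negligible average advantage. Then every efficient attacker with $t=O((r/k)\log r)$ has negligible advantage.

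The idea is that when $b=0$, the $k$ extra records in $\cW$ are fresh samples that the model has not seen. Their mean effect on any statistic can be subtracted, which leaves a fluctuation of order $\sqrt k$ in place of a bias of order $k$. Part (a) evaluates the corrected statistic exactly, by summing over subsets of $\cW$. Part (b) samples one term of this sum.

\paragraph{Amount of Leakage.} Above the threshold, a small value of $\eta$ still limits how much can be recovered.

\begin{theorem}[Leaked Bits]\label{thm:bits}
Let $20\le t\le r/4$ and $k\ge20$, and let $\mu$ be uniform on $\{0,1\}^\ell$ with $2^\ell\ge100r^2$. Let $\varphi$ be a function such that $\varphi(\cF)$ is uniform on $\{0,1\}^L$. If $\eta\le1/20$ and some algorithm computes $\varphi(\cF)$ from $(m,\cK)$ with probability at least $3/4$, then $L\le90\beta+8$.
\end{theorem}
The proof is in Appendix~\ref{adx:bits}.

\section{Matching constructions}\label{sec:constructions}

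\subsection{The vault challenger}
Fix any efficient learning algorithm $\Learn$. The challenger $\Vault$ has integer parameters $j\le r$ and $d$, and a rule for encrypting the forget set. Let $w=\max(\ell,d)+1$, and identify records with distinct nonzero elements of the field $\FF_{2^w}$. When the records are distinct, $\Vault$ acts as follows.
\begin{enumerate}
\item Choose a uniform $j$-subset $\cJ\subseteq\cR$ of \emph{marked} records and a uniform key $\kappa\in\FF_2^d$.
\item Give each $x\in\cR$ a \emph{tag} $(a_x,y_x)\in\FF_2^d\times\FF_2$. For $x\in\cJ$, choose $a_x$ independently and uniformly, and set $y_x=\langle a_x,\kappa\rangle$. For $x\in\cR\setminus\cJ$, the tag is zero.
\item Pad each tag to $w$ bits with uniform bits. Choose a polynomial $p$ of degree less than $n$ over $\FF_{2^w}$, uniformly among those that take these values on $\cR$.
\item Compute a ciphertext $c$ from $\kappa$ and $\cF$, and output $m=(\Learn(\cR\setminus\cJ),\,p,\,c)$.
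\end{enumerate}
If its input contains a repeated record, $\Vault$ outputs a fixed symbol. The tag of an arbitrary record $x$ is defined as the first $d+1$ bits of $p(x)$. The predictive part of $m$ is an honestly retrained model that omits $j$ random retained records. The attacker is assumed to be able to read $p$ and $c$.

Every retained record gives a valid equation $\langle a_x,\kappa\rangle=y_x$, so the attacker finds $\kappa$ by Gaussian elimination. The adversary sees the $j$ informative equations mixed with $k$ random ones.

\subsection{Unbounded adversaries}
The first example masks a short message with part of the key.

\begin{theorem}[Leakage Above the Square-Root Threshold]\label{thm:stat}
Let $L=\lfloor\beta/50\rfloor$, and let $\varphi$ be any function from forget sets to $\{0,1\}^L$. Run $\Vault$ with $j=\lfloor tk/4r\rfloor$, $d=\lfloor\beta/7\rfloor$ and
\[
c=(\kappa_1,\dots,\kappa_L)+\varphi(\cF).
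\]
On every dataset $\cD$ of distinct records, the following hold.
\begin{enumerate}[(a)]
\item Every adversary, efficient or not, has $\Adv_{\cD}(\cA)\le\Swap_{\cD}(\cA)\le2e^{-\beta/100}$.
\item For every split and every fixed $\cK\subseteq\cR$ of size $t$, a polynomial-time algorithm given only $(m,\cK)$ outputs $\varphi(\cF)$ with probability at least $1-2e^{-\beta/40}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{adx:stat}. For instance, $\varphi(\cF)$ may consist of $\lfloor L/\ell\rfloor$ deleted records written out in full. Combining the theorem with Section~\ref{sec:guarantees} gives matching bounds.

\begin{corollary}[Tightness]\label{cor:tight}
Let $t\le r/4$ and $\beta\ge400$, and let $\mu$ be uniform on $\{0,1\}^\ell$ with $2^\ell\ge100n^22^k$. Let $\eta^*$ be the infimum of $\eta$ over challengers that admit a $t$-informed attacker of advantage at least $1/2$. Let $L^*$ be the largest $L$ for which some challenger with $\eta\le1/20$ allows a uniform $L$-bit function of $\cF$ to be computed from $(m,\cK)$ with probability at least $3/4$. Then
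\[
\tfrac1{32}e^{-4\beta}\le\eta^*\le3e^{-\beta/100},
\qquad
\lfloor\beta/50\rfloor\le L^*\le90\beta+8.
\]
Moreover, if $t\sqrt k/r\to\infty$, there are challengers and attackers with $\eta\to0$ and $\gamma(\cB)\to1$.
\end{corollary}
The proof is in Appendix~\ref{adx:tight}.

\subsection{Efficient adversaries}
The second example encrypts the whole forget set.

\begin{definition}[LPN]
An instance of $\mathrm{LPN}_d$ is a pair $(A,A\kappa+e)$ over $\FF_2$. Here $A$ is a uniform matrix with $d$ columns, $\kappa$ is uniform, and the entries of $e$ are $\mathrm{Bernoulli}(1/4)$, all independently. A circuit \emph{solves} the instance if it outputs $\kappa$. The number of rows is limited only by the size of the circuit.
\end{definition}

Let $\syn(\cF)=\bigl(\sum_{x\in\cF}x^i\bigr)_{i=1}^{2k}$, viewed as a string of $h=2kw$ bits. Let $\Rep$ repeat each bit $\lceil8(d+\ln h)\rceil$ times. The ciphertext is
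\begin{equation}\label{eq:cipher}
c=\bigl(B,\;B\kappa+e'+\Rep(\syn(\cF))\bigr),
\end{equation}
where $B$ is a fresh uniform binary matrix with $d$ columns and $e'$ is fresh $\mathrm{Bernoulli}(1/4)$ noise.

\begin{theorem}[Complete Reconstruction]\label{thm:lpn}
Suppose that $d=\lfloor tk/2r\rfloor\ge1$. Run $\Vault$ with this $d$, with $j=k$, and with the ciphertext~\eqref{eq:cipher}. On every dataset $\cD$ of distinct records, the following hold.
\begin{enumerate}[(a)]
\item If an adversary of circuit size $\Sigma$ has $\Swap_{\cD}(\cA)\ge\varepsilon>0$, then a circuit of size $\mathrm{poly}(\Sigma,r,\ell,1/\varepsilon)$ solves $\mathrm{LPN}_d$ with probability $\Omega(\varepsilon^3/\sqrt k)$.
\item For every split and every fixed $\cK\subseteq\cR$ of size $t$, a polynomial-time algorithm given only $(m,\cK)$ outputs all of $\cF$ with probability at least $1-2e^{-0.3d}$.
\end{enumerate}
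\end{theorem}
The proof is in Appendix~\ref{adx:lpn}. In each of the following cases, every efficient adversary has negligible advantage and negligible SWAP score, while reconstruction fails with negligible probability.
\begin{itemize}[leftmargin=*]
\item \textbf{Polynomial hardness}: Circuits of size $\mathrm{poly}(d)$ solve $\mathrm{LPN}_d$ with probability $d^{-\omega(1)}$, and $t\ge(r/k)\,r^{\delta}$ for a constant $\delta>0$.
\item \textbf{Subexponential hardness}: For a constant $\delta>0$ and all large $d$, circuits of size $2^{\delta d/\log d}$ succeed with probability at most $2^{-\delta d/\log d}$, and $t=\omega((r/k)\log r\log\log r)$.
\end{itemize}
In the second case $d/\log d=\omega(\log r)$, as required. That assumption says that the exponent of the Blum--Kalai--Wasserman algorithm~\cite{BKW} is optimal up to a constant. Under it, the range $t=O((r/k)\log r)$ from Theorem~\ref{thm:transfer}(b) cannot be extended by a factor $\omega(\log\log r)$.

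\begin{remark}[Repairing the Game]
If the adversary is also given $\cR$, it can run any informed attacker without loss. Retraining still has advantage zero, because the terms for $s$ and $s'$ cancel for each fixed $\cR$. The SWAP test alone does not achieve this repair: it holds $\cR$ fixed across a pair of splits, but does not disclose it.
\end{remark}

\section{Conclusion}
We studied how the guarantee of the unlearning sample inference game degrades when an attacker knows retained records. For i.i.d.\ data and unbounded adversaries, the threshold is $r/\sqrt k$. Above it, for $t\le r/4$ and long uniform records, the largest possible leak is $\Theta(t^2k/r^2)$ bits. For efficient adversaries, under subexponential LPN, the threshold is $(r/k)\log r$ up to a factor $\log\log r$, and beyond it the whole forget set can leak.

Our examples are designed to leak, and they are no faster than retraining. They delimit what the score can certify and make no claim about existing unlearning methods. We have not optimized the constants, and we leave the factor $\log\log r$ open.

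\appendix

\section{Omitted details from Section~\ref{sec:guarantees}}

\subsection{Estimating a subset statistic from a superset}
Let $t\le r/4$, and let $g$ map multisets of $t$ records to $[-\frac12,\frac12]$. Let $G(\cR)$ be the mean of $g$ over the $\binom rt$ ways to choose $t$ members of $\cR$. For a multiset $\cW$ of size $r+k$, define
\begin{equation}\label{eq:estimator}
\widehat G(\cW)=\sum_{i=0}^t(-1)^i\lambda_i\,\E\,g(\cW_{t-i}\cup\{z_1,\dots,z_i\}),
\qquad
\lambda_i=\frac{\binom{k+i-1}{i}\binom{r+k}{t-i}}{\binom rt}.
\end{equation}
Here $\cW_{t-i}$ consists of $t-i$ members of $\cW$ chosen uniformly without replacement, and $z_1,\dots,z_i$ are fresh samples from $\mu$. Put $\Lambda=\sum_i\lambda_i$ and $V=e^{4\beta}-1$.

\begin{lemma}\label{lem:estimator}
We have $\Lambda\le e^{3tk/r}$. For every fixed $\cR$ and for $\cT\sim\mu^k$,
\[
\E\,\widehat G(\cR\cup\cT)=G(\cR),\qquad
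\E\bigl(\widehat G(\cR\cup\cT)-G(\cR)\bigr)^2\le V/4.
\]
\end{lemma}

\begin{proof}
Let $\zeta=t/(r-t)\le1/3$. For $0\le i\le t$,
\begin{equation}\label{eq:ratio}
\frac{\binom r{t-i}}{\binom rt}=\prod_{u=0}^{i-1}\frac{t-u}{r-t+1+u}\le\zeta^i.
\end{equation}
The number $\binom rt\Lambda$ is the coefficient of $z^t$ in $(1+z)^r\bigl(\frac{1+z}{1-z}\bigr)^k$. The second factor has nonnegative coefficients, so~\eqref{eq:ratio} gives
\[
\Lambda\le\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^k=(1-2t/r)^{-k}\le e^{3tk/r}.
\]
The last step uses $1-x\ge4^{-x}$ for $0\le x\le1/2$.

For the remaining claims, take a commuting indeterminate $\xi_x$ for each record $x$. Put
\[
\bar\xi=\sum_x\mu(x)\xi_x,\qquad \Pi_{\cW}=\prod_{x\in\cW}(1+\xi_x).
\]
Let $\Phi$ be the linear functional on formal power series that sends a monomial $\prod_{x\in\cK}\xi_x$ of degree $t$ to $g(\cK)/\binom rt$ and ignores all other degrees. Each factor $\bar\xi$ then represents one fresh sample from $\mu$. Since $(1+\bar\xi)^{-k}=\sum_{i\ge0}(-1)^i\binom{k+i-1}{i}\bar\xi^{\,i}$, we have
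\[
G(\cR)=\Phi(\Pi_{\cR}),\qquad
\widehat G(\cW)=\Phi\bigl(\Pi_{\cW}(1+\bar\xi)^{-k}\bigr).
\]
Write $\cT=\{x_1,\dots,x_k\}$. Expanding each factor as $\frac{1+\xi_{x_u}}{1+\bar\xi}=1+\frac{\xi_{x_u}-\bar\xi}{1+\bar\xi}$ yields
\[
\widehat G(\cR\cup\cT)=\sum_{I\subseteq[k]}G_I,\qquad
G_I=\Phi\Bigl(\Pi_{\cR}\,(1+\bar\xi)^{-|I|}\prod_{u\in I}(\xi_{x_u}-\bar\xi)\Bigr).
\]
Here $G_\varnothing=G(\cR)$. Each $G_I$ depends only on $(x_u)_{u\in I}$ and has mean zero in each of these variables. Hence the estimator is unbiased and the $G_I$ are orthogonal.

Let $|I|=q\ge1$, and define $H_I$ like $G_I$ but with $\xi_{x_u}$ in place of $\xi_{x_u}-\bar\xi$. Expanding $(1+\bar\xi)^{-q}$ and $\Pi_{\cR}$ and using~\eqref{eq:ratio}, we get
\[
|H_I|\le\frac12\sum_{i=0}^{t-q}\binom{q+i-1}{i}\frac{\binom r{t-q-i}}{\binom rt}
\le\frac12\Bigl(\frac{\zeta}{1-\zeta}\Bigr)^q
\le\frac12\Bigl(\frac{2t}{r}\Bigr)^q.
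\]
Since $G_I=\prod_{u\in I}(\mathrm{Id}-\E_{x_u})H_I$ is an orthogonal projection of $H_I$, we have $\E G_I^2\le\E H_I^2$. The variance is therefore at most
\[
\frac14\sum_{q=1}^k\binom kq\Bigl(\frac{2t}r\Bigr)^{2q}
=\frac14\Bigl(\bigl(1+4t^2/r^2\bigr)^k-1\Bigr)\le\frac V4.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{adx:transfer}
The parts $\cR,\cF,\cT$ are independent samples from $\mu$. Let $\cF'\sim\mu^k$ be a further independent sample, and consider three laws for the view $(m,\cS,\cW)$:
\[
P_0:\ (m,\cF,\cR\cup\cT),\qquad
P_1:\ (m,\cT,\cR\cup\cF),\qquad
P_*:\ (m,\cF',\cR\cup\cT).
\]
Under $P_0$ and $P_1$, the view determines $\cD$, and $\cD$ has the same law. Hence $\TV(P_0,P_1)=\eta$. Replacing $\cS$ by a fresh sample sends $P_0$ to $P_*$. It leaves $P_1$ unchanged, because $\cT$ is independent of $(m,\cR,\cF)$. Thus $\TV(P_*,P_1)\le\eta$, and
\begin{equation}\label{eq:resample}
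\TV(P_0,P_*)\le2\eta.
\end{equation}

For each $(m,\cS)$, define $G$ and $\widehat G$ from the function $g(\cK)=\Pr[\cB(m,\cS,\cK)=1]-\frac12$. Then $\widehat G$ is a function of the view. In the experiments that define $P_0$ and $P_*$, the sample $\cT$ is independent of $(m,\cS,\cR)$, so Lemma~\ref{lem:estimator} applies conditionally on that triple. Also, $(m,\cF',\cR)$ has the same law as $(m,\cT,\cR)$. Therefore
\begin{equation}\label{eq:gamma}
\gamma(\cB)=|\E_0G-\E_*G|=|\E_0\widehat G-\E_*\widehat G|.
\end{equation}

\paragraph{Part (a).} Write $\widehat G=G_{\mathrm c}+G_{\mathrm e}$, where $G_{\mathrm c}$ is $\widehat G$ clipped to $[-\frac12,\frac12]$. By~\eqref{eq:resample}, $|\E_0G_{\mathrm c}-\E_*G_{\mathrm c}|\le2\eta$. Since $G\in[-\frac12,\frac12]$, we have $|G_{\mathrm e}|\le|\widehat G-G|$. Thus $G_{\mathrm e}$ has second moment at most $V/4$ under both laws. By Cauchy--Schwarz,
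\[
|\E_0G_{\mathrm e}-\E_*G_{\mathrm e}|
\le\Bigl(\int G_{\mathrm e}^2\,d|P_0-P_*|\Bigr)^{1/2}\bigl(2\TV(P_0,P_*)\bigr)^{1/2}
\le\sqrt{\tfrac V2\cdot4\eta}.
\]
Adding the two bounds proves (a).

\paragraph{Part (b).} Define a test on $(m,\cS,\cW)$ as follows. Choose $i$ with probability $\lambda_i/\Lambda$, run $\cB$ on $(m,\cS,\cW_{t-i}\cup\{z_1,\dots,z_i\})$, and flip its answer if $i$ is odd. By~\eqref{eq:estimator}, this test accepts with probability $\frac12+\widehat G/\Lambda$.

The adversary tosses a fair coin. On heads, it outputs the result of the test. On tails, it replaces $\cS$ by a fresh sample, runs the test, and flips the result. Under $P_1$ it accepts with probability $\frac12$. Under $P_0$ it accepts with probability $\frac12+(\E_0\widehat G-\E_*\widehat G)/(2\Lambda)$. By~\eqref{eq:gamma} and Jensen's inequality, $\E_{\cD}\Adv_{\cD}(\cA)\ge\gamma(\cB)/(2\Lambda)$. The bound on $\Lambda$ finishes the proof. \qed

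\subsection{Proof of Theorem~\ref{thm:bits}}\label{adx:bits}
We first compare, for a single bit, a channel that drops ones with a channel that adds them.

\begin{lemma}\label{lem:letter}
Let $X$ be a random bit, jointly distributed with a finite random variable $U$. Let $0<a\le\frac12$ and $0<\rho<1$. Using independent coins, set $Y=X\wedge\mathrm{Bernoulli}(a)$ and $Z=X\vee\mathrm{Bernoulli}(\rho)$. Then, in nats,
\[
I(U;Y)-I(U;Z)\le4a^2\rho',\qquad\text{where }\rho'=\rho/(1-\rho).
\]
\end{lemma}

\begin{proof}
Let $h_2$ be the binary entropy in nats. Put $f(p)=h_2(ap)-h_2(\rho+(1-\rho)p)$ and $p_U=\Pr[X=1\mid U]$. The left side equals $f(\E p_U)-\E f(p_U)$. For $0<p<1$,
\[
f''(p)=-\frac{a}{p(1-ap)}+\frac1{(p+\rho')(1-p)}
\ge\frac1{1-ap}\Bigl(\frac1{p+\rho'}-\frac ap\Bigr).
\]
Thus $f''(p)\ge0$ for $p\ge p_*:=a\rho'/(1-a)$, and $f''(p)\ge-2a/p$ everywhere. Let
\[
\psi(p)=2a\int_0^{p_*}\frac{\min(p,u)}{u}\,du.
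\]
This function is continuous on $[0,1]$ and continuously differentiable for $p>0$. Its second derivative is $-2a/p$ below $p_*$ and zero above $p_*$. Hence $f-\psi$ is convex. Since $0\le\psi\le2ap_*$, Jensen's inequality gives
\[
f(\E p_U)-\E f(p_U)\le\psi(\E p_U)-\E\psi(p_U)\le2ap_*\le4a^2\rho'.\qedhere
\]
\end{proof}

Now let $U=\varphi(\cF)$. For each $x\in\{0,1\}^\ell$, let $X_x$ indicate that $x$ occurs in $\cR$. Form $Y_x$ and $Z_x$ as in Lemma~\ref{lem:letter}, with independent coins for all $x$ and with
\[
a=2t/r,\qquad \rho=1-e^{-2k/2^\ell}.
\]
We also regard $Y=(Y_x)$ and $Z=(Z_x)$ as sets of records.

\paragraph{Comparing the Two Observations.} Order the records and put $C_x=(m,Y_{<x},Z_{>x})$. Telescoping the quantities $I(U;Y_{\le x},Z_{>x}\mid m)$ and applying the chain rule gives
\[
I(U;Y\mid m)-I(U;Z\mid m)=\sum_x\bigl(I(U;Y_x\mid C_x)-I(U;Z_x\mid C_x)\bigr).
\]
The coins used at $x$ are independent of $(U,C_x,X_x)$, so Lemma~\ref{lem:letter} applies conditionally on $C_x$. Since $2k/2^\ell\le10^{-3}$, the sum is at most
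\[
2^\ell\cdot\frac{16t^2}{r^2}\bigl(e^{2k/2^\ell}-1\bigr)\le33\beta
\]
nats. Measuring entropy in bits from now on, we obtain
\begin{equation}\label{eq:entropy}
H(U\mid m,Z)\le H(U\mid m,Y)+48\beta.
\end{equation}

\paragraph{The Attacker's Side.} The probability that $\cR$ has a repeated record is at most $r^2/2^{\ell+1}\le1/200$. If it has none, then $|Y|$ is binomial with mean $2t$, and a Chernoff bound gives $\Pr[|Y|<t]\le e^{-t/4}\le e^{-5}$. Outside these two events, a uniform $t$-subset of $Y$ is a uniform $t$-subset of $\cR$. So $U$ can be computed from $(m,Y)$ with error probability at most $\frac14+\frac1{200}+e^{-5}<0.27$. By Fano's inequality,
\[
H(U\mid m,Y)\le1+0.27L.
\]

\paragraph{The Adversary's Side.} The set $Z$ can be generated by adding $N\sim\mathrm{Poisson}(2k)$ fresh samples to $\cR$ and taking the support. When $N\ge k$, the first $k$ samples can be taken to be $\cT$. Also, $\Pr[N<k]\le(2/e)^k<0.003$. Thus $(U,m,Z)$ can be simulated from a view drawn from $P_0$, up to distance $0.003$. Under $P_*$, the same simulation makes $U=\varphi(\cS)$ uniform and independent of the other two coordinates. By~\eqref{eq:resample}, the law of $(U,m,Z)$ is within $2\eta+0.003\le0.103$ of this product law.

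Let $\pi(u\mid m,Z)$ be the true conditional law of $U$. For each $(m,Z)$, at most $2^L/16$ values of $u$ have $\pi(u\mid m,Z)\ge16\cdot2^{-L}$. The event that $U$ is such a value has probability at most $1/16$ under the product law, and hence less than $0.17$ under the true law. It follows that
\[
H(U\mid m,Z)=\E\log_2\frac1{\pi(U\mid m,Z)}\ge0.83(L-4).
\]
Substituting both estimates into~\eqref{eq:entropy} gives $0.56L\le48\beta+4.32$, so $L\le90\beta+8$. \qed

\section{Omitted details from Section~\ref{sec:constructions}}

\subsection{Two properties of the vault}
In this subsection $\cD$ is a fixed dataset of distinct records.

\begin{lemma}[Key Recovery]\label{lem:key}
For every split and every fixed $\cK\subseteq\cR$ of size $t$, the equations $\langle a_x,\kappa\rangle=y_x$ for $x\in\cK$ determine $\kappa$, except with probability at most $2^de^{-tj/2r}$.
\end{lemma}

\begin{proof}
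The true key satisfies all the equations. Given $\cJ$, a fixed nonzero vector is orthogonal to every $a_x$ with $x\in\cK$ with probability $2^{-|\cK\cap\cJ|}$. Assign the number $\frac12$ to the members of $\cK$ and the number $1$ to the rest of $\cR$. Then $\E\,2^{-|\cK\cap\cJ|}$ is the $j$th elementary symmetric mean of these numbers. By Maclaurin's inequality, it is at most $(1-t/2r)^j$. A union bound over the nonzero vectors completes the proof.
\end{proof}

For the security analysis, fix an adversary $\cA$ and a bit $b$. Put
\[
\cH=\cW\setminus(\cR\setminus\cJ),\qquad
C=(\cS,\cR\setminus\cJ,\cH),\qquad
\omega=\bigl((a_x,y_x)_{x\in\cH},\,c\bigr).
\]
The sets $\cR\setminus\cJ,\cJ,\cF,\cT$ form a uniform ordered partition of $\cD$ with the given sizes. So $|\cH|=j+k$, and given $C$, the set $\cJ$ is a uniform $j$-subset of $\cH$. The pair $(C,\cJ)$ determines the split: $\cF=\cS$ if $b=0$, and $\cF=\cH\setminus\cJ$ if $b=1$.

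Evaluation on $\cD$ is a bijection between polynomials of degree less than $n$ and $\FF_{2^w}^{\cD}$. Hence the values of $p$ on $\cF\cup\cT$ are uniform, and they are independent of each other and of the challenger's other choices. Let $\nu_{C,\cJ}$ be the law of $\omega$ given $(C,\cJ)$. Under this law, the tags on $\cJ$ are random equations satisfied by $\kappa$, and the tags on $\cH\setminus\cJ$ are uniform. Let $\nu$ be the uniform law on strings of the same length as $\omega$.

The adversary's view can be sampled efficiently from $(C,\omega)$ without knowing $\cJ$. To do so, run $\Learn(\cR\setminus\cJ)$, put zero tags on $\cR\setminus\cJ$ and uniform tags on $\cS$, pad all tags, and interpolate. Let $f_C(\omega)\in[0,1]$ be the resulting acceptance probability, and set
\[
\Delta_b=\E_{C,\cJ}\bigl|\E_{\nu_{C,\cJ}}f_C-\E_\nu f_C\bigr|.
\]

\begin{lemma}\label{lem:swap}
$\Swap_{\cD}(\cA)\le\Delta_0+\Delta_1$.
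\end{lemma}

\begin{proof}
Consider an ideal challenger that replaces $c$ and the tags on $\cJ$ by uniform strings. The law of its output depends only on $\cR$, so it satisfies $\Adv_s+\Adv_{s'}=0$ for every $s$. This is the cancellation used for retraining in~\cite{THM}. For the ideal challenger, $\omega$ has law $\nu$ given $(C,\cJ)$.

Let $\delta_b(s)$ be the difference between the real and ideal acceptance probabilities for split $s$ and bit $b$. By Jensen's inequality, $\E_s|\delta_b(s)|\le\Delta_b$. For the real challenger,
\[
\Adv_s+\Adv_{s'}=\delta_0(s)-\delta_1(s)+\delta_0(s')-\delta_1(s').
\]
The claim follows because both $s$ and $s'$ are uniform.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}\label{adx:stat}

\paragraph{Part (a).} We use a second-moment argument of the kind that proves the leftover hash lemma. Fix $b$ and $C$. Write $\varphi_{\cJ}$ for the value of $\varphi(\cF)$ determined by $\cJ$, and $\kappa_{\le L}$ for the first $L$ bits of $\kappa$. Note that $L\le d$. The density of $\nu_{C,\cJ}$ with respect to $\nu$ is
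\[
\rho_{\cJ}(\omega)=\E_\kappa\Bigl[2^L\one\{c=\kappa_{\le L}+\varphi_{\cJ}\}\prod_{x\in\cJ}2\cdot\one\{y_x=\langle a_x,\kappa\rangle\}\Bigr].
\]
To compute $\E_\nu[\rho_{\cJ}\rho_{\cJ'}]$, fix the two keys $\kappa,\kappa'$ and factor over the independent coordinates of $\omega$.
\begin{itemize}
\item A record in exactly one of $\cJ,\cJ'$ contributes the factor $1$.
\item A record in both contributes $2$ if $\kappa=\kappa'$, and $1$ otherwise.
\item The ciphertext contributes $2^L\one\{(\kappa+\kappa')_{\le L}=\varphi_{\cJ}+\varphi_{\cJ'}\}$, which has mean $1$ over the keys.
\end{itemize}
Averaging over the keys gives
\[
\E_\nu\bigl[(\rho_{\cJ}-1)(\rho_{\cJ'}-1)\bigr]
=2^{L-d}\bigl(2^{|\cJ\cap\cJ'|}-1\bigr)\one\{\varphi_{\cJ}=\varphi_{\cJ'}\}.
\]
For fixed $\cJ$ and a uniform $j$-subset $\cJ'$ of $\cH$,
\[
\E\,2^{|\cJ\cap\cJ'|}=\sum_{I\subseteq\cJ}\Pr[I\subseteq\cJ']\le\Bigl(1+\frac j{j+k}\Bigr)^j\le e^{j^2/k}.
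\]
Let $\sigma_{\cJ}\in\{\pm1\}$ be the sign of $\E_\nu[f_C(\rho_{\cJ}-1)]$. Since $\E_\nu\rho_{\cJ}=1$, Cauchy--Schwarz gives
\begin{align*}
\E_{\cJ}\bigl|\E_\nu[f_C(\rho_{\cJ}-1)]\bigr|
&=\E_\nu\Bigl[(f_C-\tfrac12)\,\E_{\cJ}\,\sigma_{\cJ}(\rho_{\cJ}-1)\Bigr]\\
&\le\tfrac12\Bigl(\E_{\cJ,\cJ'}\,\sigma_{\cJ}\sigma_{\cJ'}\,\E_\nu\bigl[(\rho_{\cJ}-1)(\rho_{\cJ'}-1)\bigr]\Bigr)^{1/2}
\le\tfrac12\bigl(2^{L-d}e^{j^2/k}\bigr)^{1/2}.
\end{align*}
This bounds both $\Delta_0$ and $\Delta_1$. We have $j^2/k\le\beta/16$, $L\le\beta/50$ and $d\ge\beta/7-1$. By Lemma~\ref{lem:swap},
\[
\Swap_{\cD}(\cA)\le\sqrt2\,\exp\Bigl(-\frac\beta2\Bigl(\frac{\ln2}7-\frac{\ln2}{50}-\frac1{16}\Bigr)\Bigr)\le2e^{-\beta/100},
\]
because the inner bracket exceeds $0.022$.

\paragraph{Part (b).} We have $tj/2r\ge\beta/8-1/2$. By Lemma~\ref{lem:key}, Gaussian elimination finds $\kappa$ except with probability at most
\[
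\exp\Bigl(\frac12-\beta\Bigl(\frac18-\frac{\ln2}7\Bigr)\Bigr)\le2e^{-\beta/40}.
\]
The attacker then outputs $c+\kappa_{\le L}=\varphi(\cF)$. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}\label{adx:tight}
If $\eta<e^{-4\beta}/32$, then Theorem~\ref{thm:transfer}(a) gives $\gamma(\cB)<\frac1{16}+\frac14<\frac12$. This proves the lower bound on $\eta^*$. The hypotheses imply $k\ge16\beta\ge20$ and $t^2\ge\beta r\ge400$. So Theorem~\ref{thm:bits} applies and gives the upper bound on $L^*$.

For the other claims, use Theorem~\ref{thm:stat} with $\varphi(\cF)$ equal to the first $L=\lfloor\beta/50\rfloor$ bits of the XOR of the records in $\cF$. Here $8\le L\le\ell$, and $\varphi(\cF)$ is uniform. The dataset has a repeated record with probability at most $n^22^{-\ell}\le2^{-k}\le e^{-\beta}$. Hence
\[
\eta\le2e^{-\beta/100}+e^{-\beta}\le\min\{3e^{-\beta/100},\,1/20\},
\]
and $\varphi(\cF)$ is recovered with probability at least $1-2e^{-\beta/40}-e^{-\beta}\ge3/4$.

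Let $\cB$ accept when the recovered value equals $\varphi(\cS)$. Since $\varphi(\cT)$ is uniform and independent of $(m,\cK)$,
\[
\gamma(\cB)\ge1-2e^{-\beta/40}-e^{-\beta}-2^{-L}.
\]
This is at least $\frac12$, and it tends to $1$ as $\beta\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:lpn}}\label{adx:lpn}
We use two published results.
\begin{itemize}[leftmargin=*]
\item \textbf{Syndrome decoding} (PinSketch~\cite{DORS}): A set of at most $k$ nonzero elements of $\FF_{2^w}$ can be recovered from its power sums of orders $1,\dots,2k$ in time $\mathrm{poly}(k,w)$.
\item \textbf{Goldreich--Levin}~\cite{GL}: For $\chi:\FF_2^d\to\{0,1\}$, write $\widehat\chi(\kappa)=\E_u[(-1)^{\langle u,\kappa\rangle}\chi(u)]$. Given oracle access to $\chi$ and $0<\theta\le1$, an algorithm running in time $\mathrm{poly}(d,1/\theta)$ outputs a list of $O(\theta^{-2})$ vectors. With probability at least $\frac12$, the list contains every $\kappa$ with $|\widehat\chi(\kappa)|\ge\theta$.
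\end{itemize}

\paragraph{Part (a).} By Lemma~\ref{lem:swap} and averaging, we can fix $b$ and $C$ such that
\begin{equation}\label{eq:gap}
\E_{\cJ}\bigl|\E_{\nu_{C,\cJ}}f_C-\E_\nu f_C\bigr|\ge\varepsilon/2.
\end{equation}
These are hard-wired into the circuit that we construct. Now $|\cH|=2k$. The main difficulty is that for $b=1$, the encrypted set $\cF$ is exactly the set of corrupted equations.

\emph{Step 1: writing the message as an affine function of LPN noise.} For $x\in\cH$, draw $e_x\sim\mathrm{Bernoulli}(1/4)$ and $v_x\sim\mathrm{Bernoulli}(1/3)$, all independently. Let
\[
\cN=\{x\in\cH: e_x=1\text{ or }v_x=1\}.
\]
Each $x$ lies in $\cN$ independently with probability $\frac14+\frac34\cdot\frac13=\frac12$. Given $\cN$, the vector $e$ is uniform on $\cN$ and zero elsewhere. The event $\mathcal E=\{|\cN|=k\}$ has probability $\binom{2k}k4^{-k}\ge1/(2\sqrt k)$.

Condition on $\mathcal E$ and set $\cJ=\cH\setminus\cN$. Then $\cJ$ is a uniform $k$-subset of $\cH$. Let $A$ be a uniform $2k\times d$ matrix with rows indexed by $\cH$. Given $\cJ$ and $\kappa$, the pair $(A,A\kappa+e)$ has the law of the tags on $\cH$.

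Over $\FF_2$ we have
\[
\one\{x\in\cN\}=v_x+(1+v_x)e_x.
\]
The string $\Rep(\syn(\cN))$ is an $\FF_2$-linear function of the indicator vector of $\cN$. When $b=1$ we have $\cF=\cN$, and so
\begin{equation}\label{eq:affine}
\Rep(\syn(\cF))=z+Me
\end{equation}
for a vector $z$ and a matrix $M$ that are efficiently computable from $(C,v)$. When $b=0$, equation~\eqref{eq:affine} holds with $M=0$ and $z=\Rep(\syn(\cS))$.

\emph{Step 2: a distinguisher.} Split a pair $(\tilde A,\tilde y)$ into its first $2k$ rows $(A,y)$ and its remaining rows $(B',y')$, where $B'$ has the dimensions of $B$ in~\eqref{eq:cipher}. The test $\mathsf T_v(\tilde A,\tilde y)$ forms
\[
\omega=\bigl((A,y),\ (B'+MA,\ y'+My+z)\bigr),
\]
completes the view from $(C,\omega)$, and runs $\cA$.

For each $v$, the map $(\tilde A,\tilde y)\mapsto\omega$ is a bijection. So on uniform input, the test accepts with probability $\E_\nu f_C$. Suppose instead that $\tilde A$ is uniform and $\tilde y=\tilde A\kappa+\tilde e$, where $\tilde e=(e,e')$. Then $B=B'+MA$ is uniform and independent of $(A,\kappa,\tilde e,v)$. By~\eqref{eq:affine},
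\[
y'+My+z=B\kappa+e'+\Rep(\syn(\cF)).
\]
Hence, given $\mathcal E$ and $\cJ$, the string $\omega$ has law $\nu_{C,\cJ}$. Define
\[
\delta(\kappa,\tilde e,v)=\Pr\bigl[\mathsf T_v(\tilde A,\tilde A\kappa+\tilde e)=1\bigr]-\E_\nu f_C,
\]
where the probability is over $\tilde A$ and the coins of the test. By~\eqref{eq:gap} and Jensen's inequality, $\E[\,|\delta|\mid\mathcal E\,]\ge\varepsilon/2$.

\emph{Step 3: finding the key.} Given an LPN instance $(\tilde A,\tilde y)$, draw $v$, a uniform column vector $q$ of the same length as $\tilde y$, and coins for the test. Keep these fixed, and define
\[
\chi(u)=\mathsf T_v(\tilde A+qu^{\top},\tilde y),\qquad u\in\FF_2^d.
\]
Run Goldreich--Levin on $\chi$ with $\theta=\varepsilon/8$, add the zero vector to the list, and output a uniform member of the list.

To analyze this, fix $(\kappa,\tilde e,v)$ and $u$. The matrix $A_u=\tilde A+qu^\top$ is uniform and independent of $q$, and
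\[
\tilde y=A_u\kappa+\tilde e+\langle u,\kappa\rangle\,q.
\]
If $\langle u,\kappa\rangle=0$, then $(A_u,\tilde y)$ is an instance with key $\kappa$ and noise $\tilde e$. If $\langle u,\kappa\rangle=1$, it is uniform. So for $\kappa\ne0$, the mean of $\widehat\chi(\kappa)$ over $\tilde A$, $q$ and the coins is $\delta(\kappa,\tilde e,v)/2$.

Let $X=|\widehat\chi(\kappa)|$ if $\kappa\ne0$, and $X=1$ if $\kappa=0$. Then $0\le X\le1$ and $\E[X\mid\mathcal E]\ge\varepsilon/4$, which gives $\Pr[X\ge\varepsilon/8\mid\mathcal E]\ge\varepsilon/8$. Whenever $X\ge\varepsilon/8$, the output equals $\kappa$ with probability $\Omega(\varepsilon^2)$. On an unconditioned LPN instance, the success probability is therefore at least
\[
\frac1{2\sqrt k}\cdot\frac\varepsilon8\cdot\Omega(\varepsilon^2)=\Omega\bigl(\varepsilon^3/\sqrt k\bigr).
\]
Fixing the best coins gives a circuit of the stated size.

\paragraph{Part (b).} Since $j=k$ and $tk/2r\ge d$, Lemma~\ref{lem:key} shows that key recovery fails with probability at most $(2/e)^d\le e^{-0.3d}$. The attacker subtracts $B\kappa$ from the second component of $c$ and takes a majority within each block of repeated bits. By Hoeffding's inequality, each block is wrong or tied with probability at most $e^{-(d+\ln h)}$. So all $h$ bits of $\syn(\cF)$ are correct except with probability $e^{-d}$, and syndrome decoding then returns $\cF$. The total failure probability is at most $2e^{-0.3d}$. \qed

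\end{document}
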